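\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp order-drop threshold for the nonlinear persistence of local exponential turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

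\begin{document}
\maketitle

\begin{abstract}
Fliess, Lobry and Tr\'elat proved an exponential turnpike theorem for controllable linear-quadratic problems with semidefinite weights, assuming that the Euler-Lagrange operator of a flat output is hyperbolic and that the endpoint conditions are admissible. They asked how far this extends to nonlinear flat systems. We construct unconstrained polynomial flat problems whose linear-quadratic approximation satisfies all their hypotheses, but whose optimal solutions, for an open set of arbitrarily small endpoint data, approach the static optimum only algebraically, although state and control remain small. We find the exact decay exponent of one flat coordinate; it can be made arbitrarily small by raising the dimension.

We then locate the threshold. Consider a controllable, hyperbolic linear-quadratic problem with $n$ states, control weight $R$, and Euler-Lagrange operator of order $N$. The local exponential turnpike of the state survives all higher-order control-affine perturbations of the dynamics and all continuous nonnegative perturbations of order four of the cost if and only if $2n-N\leq 2\dim\ker R+2$. In this class, an order drop $2n-N$ of at most four is therefore always harmless. Our smallest polynomial example has order drop six.
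\end{abstract}

\section{Introduction}

\subsection{Main objective}
An optimal control problem has an exponential turnpike when the distance from its solutions on $[0,T]$ to the static optimum is exponentially small in
$$d(t)=\min(t,T-t).$$
For a positive definite control weight, the local version of this property can be deduced from the linear-quadratic approximation \cite{TZ15}. This article examines what is left of that principle for a semidefinite weight.

Consider the linear system and running cost
\begin{equation}\label{LQ}
\dot x=Ax+Bu,\qquad q(x,u)=x^\top Qx+u^\top Ru,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $Q,R$ are symmetric nonnegative. For a controllable system, the Euler-Lagrange equation can be written in a flat output as $\cE(D)y=0$, with $D=\mathrm d/\mathrm dt$ and $\cE$ a polynomial matrix. Its order $N=\deg\det\cE$ is $2n$ if $R>0$, and is smaller otherwise. Fliess, Lobry and Tr\'elat \cite[Theorem 5.1]{FLT} prove the exponential turnpike, for every value of $N$, under three assumptions:
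\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=3em]
\item $(A,B)$ is controllable;
\item $\cE$ is \emph{hyperbolic}: $\det\cE(i\omega)\neq0$ for all $\omega\in\R$;
\item the endpoint conditions are \emph{admissible}: together with the transversality conditions, they define an isomorphism onto $\R^N$ when applied to the stable modes at the left end and the unstable modes at the right end.
\end{enumerate}
The first open question of \cite[Section 6]{FLT} is whether a similar hyperbolic analysis near a steady state gives turnpike information for nonlinear flat systems.

We study control-affine systems with linearization \eqref{LQ} and running cost $q+W$, where $W$ is continuous and $0\leq W\leq C(|x|+|u|)^4$ near the origin. In this class the answer is governed by the integer
\begin{equation}\label{kappa}
\kappa=n-\frac N2-\dim\ker R ,
\end{equation}
which we call the \emph{excess drop}. Each control direction that $q$ does not penalize lowers $N$ by at least two, and $2\kappa$ is the further loss. We prove two results.
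\begin{itemize}
\item \emph{Assumptions} (H1)--(H3) \emph{do not suffice} (Theorem~\ref{thm:example}). The flat problem
$$\ddot z+z=u_1+\ddot y^{\,2},\qquad y^{(3)}=u_2,\qquad \min\int_0^T\big(\dot z^2+y^2+u_1^2+u_2^{10}\big)\,\mathrm dt,$$
with $(z,\dot z)=(\gamma,0)$ at both ends, has $\kappa=2$, and its approximation satisfies (H1)--(H3). Yet for small $\gamma>0$, every optimal $z(t)$ is comparable to $(\gamma^{-1/14}+d(t))^{-14}$. Longer chains of integrators replace $14$ by arbitrarily small positive exponents.
\item \emph{The threshold is $\kappa=1$} (Theorem~\ref{thm:main}). For any data $(A,B,Q,R)$ satisfying (H1) and (H2), all nonlinear problems of the class have a local exponential turnpike for the state if and only if $\kappa\leq1$. The perturbation that we construct for arbitrary data with $\kappa\geq2$ is convex in $u$, but only continuous.
\end{itemize}
The obstruction comes from high frequencies. When the order drops enough, a small and fast oscillation can be much cheaper to maintain than to stop. Optimal solutions then let it fade slowly.

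\subsection{Bibliographical comments}

\paragraph{Nonlinear turnpike theory.}
The local exponential theorem of \cite{TZ15} assumes the strong Legendre condition, which here means $R>0$; see \cite{TZ25} for a survey. In the singular case, the closest nonlinear result that we know is \cite{CDGMP}, where a turnpike estimate is obtained for the singular trajectories of a biological model. Our statements concern minimizers, with no assumption on their arc structure. Remark~\ref{rem:extremal} shows that the distinction between extremals and minimizers matters.

\paragraph{Algebraic turnpikes.}
Slower rates are known when the state has a drifting component \cite{T23}, and for undamped systems in infinite dimension \cite{ZT}. Those effects already occur in linear problems. In our examples the linear-quadratic approximation has an exponential turnpike.

\paragraph{Singular control and oscillations.}
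The structure of singular linear-quadratic problems is classical \cite{HS}. Lemma~\ref{lem:structure} collects the elementary part that we need, in terms of $N$. Integrating unpenalized controls by parts goes back to Goh \cite{Goh}. The signed drift created by quadratic terms is a known obstruction to controllability \cite{Sussmann,BM}, and its analysis by interpolation inequalities appears in \cite{BM}. Our examples use such a drift as an almost free control, in the spirit of vibrational control \cite{Meerkov}.

\paragraph{Comparison arguments.}
We obtain exponential decay by comparing a minimizer with a trajectory that rests at the origin, and iterating. This is the hole-filling method \cite{Widman}; related arguments are used for turnpikes in \cite{EGPZ}. The difficulty here is that the cost does not bound the whole state in $L^2$.

\subsection{Structure of the article}
Section~\ref{sec:example} treats the polynomial examples. Section~\ref{sec:flat} relates $\kappa$ to the high-frequency behavior of \eqref{LQ}. Section~\ref{sec:steer} estimates the cost of reaching the origin, from above when $\kappa\leq1$ and from below when $\kappa\geq2$. Section~\ref{sec:main} derives the threshold theorem, and Section~\ref{sec:conclusion} lists open questions.

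The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dynamics and the running cost. Throughout, $\chi:\R\to[0,1]$ is a fixed smooth even function, supported in $(-1,1)$ and equal to $1$ near $0$.

\section{A motivating example: two coupled chains of integrators}\label{sec:example}

\subsection{The problem and its approximation}
Let $k\geq2$ and $s$ be even integers with $s(k-1)>4k$. Consider
\begin{equation}\label{ex}
z^{(k)}+z=u_1+\big(y^{(k)}\big)^2,\qquad y^{(k+1)}=u_2,\qquad
J(I)=\int_I\big(\dot z^2+y^2+u_1^2+u_2^s\big)\,\mathrm dt .
\end{equation}
The state is $x=(z,\dots,z^{(k-1)},y,\dots,y^{(k)})\in\R^{2k+1}$, and $(z,y)$ is a flat output. We minimize $J([0,T])$ over $(z,y)\in H^k\times W^{k+1,s}$ subject to
\begin{equation}\label{exbc}
(z,\dots,z^{(k-1)})(0)=\xi_0,\qquad (z,\dots,z^{(k-1)})(T)=\xi_1 .
\end{equation}
At a steady state the running cost equals $y^2+z^2$, so the origin is the unique static optimum.

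\begin{proposition}\label{prop:LQ}
The linear-quadratic approximation of \eqref{ex}--\eqref{exbc} satisfies {\rm(H1)--(H3)}, with $N=2k$ and $\kappa=k$.
\end{proposition}

\begin{proof}
The linearized system is controllable and its Lagrangian is $\dot z^2+y^2+(z^{(k)}+z)^2$. Thus $\cE(D)=\operatorname{diag}\big((1+D^k)^2-D^2,\,1\big)$, and $\det\cE(i\omega)=(1+(i\omega)^k)^2+\omega^2>0$. No derivative of $y$ occurs, so there is no transversality condition. The stable modes have $y=0$, and their $z$-components are the solutions of a scalar equation of order $k$. They are therefore parametrized by $(z,\dots,z^{(k-1)})(0)$. The same holds for the unstable modes at $T$, which gives (H3).
\end{proof}

Set
$$\sigma=\frac{s(k+1)}{s+2k}\in(2,k+1),\qquad \alpha=\frac2{\sigma-2},\qquad \beta=\frac\sigma2+1 .$$

\begin{theorem}\label{thm:example}
There is $\gamma_0>0$ with the following property. Let $0<\gamma\leq\gamma_0$ and $T\geq2$, and let $\xi_0,\xi_1$ lie within distance $\gamma^{\sigma/2}$ of $(\gamma,0,\dots,0)$. Then \eqref{ex}--\eqref{exbc} has a minimizer, and every minimizer satisfies
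\begin{equation}\label{rate}
z(t)\asymp\big(\gamma^{-1/\alpha}+d(t)\big)^{-\alpha}\qquad\forall t\in[0,T].
\end{equation}
Moreover, $|x(t)|+|u(t)|\lesssim z(t)^{1/s}$ almost everywhere. All constants depend only on $k$ and $s$.
\end{theorem}

The choice $(k,s)=(2,10)$ gives $\alpha=14$. For $k\geq4$ and $s=2k^2$, one has $\alpha=2/(k-2)$.

The proof shows that holding $z$ near a small level $\zeta>0$ costs about $\zeta^\sigma$ per unit time, so that the problem behaves like the minimization of $\int(\dot z^2+z^\sigma)$. Three time scales are attached to $\zeta\in(0,1)$:
$$\tau=\zeta^{\frac{\sigma-1}{2k}},\qquad h=\zeta^{\frac{\sigma-2}{2k-2}},\qquad \Lambda=\Lambda(\zeta)=\zeta^{-1/\alpha}.$$
Since $2<\sigma<k+1$, we have $\tau\leq h\leq1\leq\Lambda$, and $\tau/h$, $h$ and $1/\Lambda$ tend to $0$ with $\zeta$. We shall use the identities
\begin{equation}\label{scales}
\zeta^{1/2}\tau^k=\zeta h^{k-1}=\zeta/\Lambda=\zeta^{\sigma/2},\qquad
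(\zeta^{1/2}/\tau)^s=\zeta^\sigma,\qquad \Lambda\zeta^\sigma=\zeta^2/\Lambda=\zeta^\beta .
\end{equation}
For $M\geq1$, let $\cK_M(\zeta)$ be the set of states such that
\begin{gather*}
|z-\zeta|\leq M\zeta^{\sigma/2},\qquad |z^{(j)}|\leq M\zeta h^{k-j}\quad(1\leq j<k),\\
|y^{(j)}|\leq M\zeta^{1/2}\tau^{k-j}\quad(0\leq j\leq k).
\end{gather*}

\subsection{Oscillating competitors}

\begin{lemma}\label{lem:connect}
There is a constant $K$ such that, for every $M\geq1$ and every $\zeta$ small enough in terms of $M$, any two states of $\cK_M(\zeta)$ can be joined on any interval of length at least $2$ at cost at most $K\zeta^\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a periodic trajectory.}
Fix a smooth even $1$-periodic function $\psi$, vanishing near the integers, such that $g=(\psi^{(k)})^2$ has mean $1$. Let $\Gamma$ be the periodic solution of $\Gamma^{(k)}=g-1$ with mean zero. Put
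$$Y(t)=\zeta^{1/2}\tau^k\psi(t/\tau),\qquad Z(t)=\zeta+\zeta\tau^k\Gamma(t/\tau).$$
The flat output $(Z,Y)$ is even in $t$, and its first control is $u_1=Z-\zeta$. By \eqref{scales}, its running cost is $O(\zeta^\sigma)$.

\emph{Step 2: reaching it.}
We claim that any state of $\cK_M(\zeta)$, given at any time $t_0$, can be steered to the state of $(Z,Y)$ at time $t_0+1$ at cost at most $C_M\zeta^\sigma$. Here $C_M$ denotes constants that may depend on $M$.

Let $t_1$ be the multiple of $\tau$ in $[t_0+\tau,t_0+2\tau)$. Let $t_2=t_1+H$, where $H=\nu\tau\in[Sh,2Sh]$, $\nu$ is an integer, and $S\geq1$ will be chosen in terms of $M$. For small $\zeta$, $t_2\leq t_0+1/2$. Define $y$ as follows.
\begin{itemize}
\item On $[t_0,t_1]$, it is the Taylor polynomial of degree $k$ given by the initial state, multiplied by $\chi((t-t_0)/\tau)$.
\item On $[t_1+l\tau,t_1+(l+1)\tau]$, $0\leq l<\nu$, it is $(1+P(l/\nu))^{1/2}Y$. The polynomial $P$, to be chosen, has degree at most $k-2$ and $|P|\leq1$ on $[0,1]$.
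\item After $t_2$, it is $Y$.
\end{itemize}
These pieces join smoothly, and $|y^{(j)}|\leq C_M\zeta^{1/2}\tau^{k-j}$ for $j\leq k+1$. Hence $y^2+u_2^s\leq C_M\zeta^\sigma$.

On $[t_0,t_2]$ put $z=Z+\vartheta$, where
$$\vartheta^{(k)}=(y^{(k)})^2-(Y^{(k)})^2$$
and the Cauchy data of $\vartheta$ are fixed by the initial state. Then $u_1=Z-\zeta+\vartheta$. As $t_1-t_0\leq2h$, we have $|\vartheta^{(j)}|\leq C_M\zeta h^{k-j}$ on $[t_0,t_1]$ for $1\leq j\leq k$, with $C_M$ independent of $S$. The function $v(r)=\dot\vartheta(t_1+Hr)/(\zeta H^{k-1})$, $0\leq r\leq1$, therefore satisfies
$$v^{(k-1)}(r)=P(\lfloor\nu r\rfloor/\nu)\,g(\nu r),\qquad |v^{(j)}(0)|\leq C_M/S\quad(0\leq j\leq k-2).$$
We require $v^{(j)}(1)=0$ for $0\leq j\leq k-2$. By Taylor's formula, this prescribes the moments
$$\int_0^1(1-r)^jP(\lfloor\nu r\rfloor/\nu)\,g(\nu r)\,\mathrm dr,\qquad 0\leq j\leq k-2,$$
with values bounded by $C_M/S$. As $\nu\to\infty$, the linear map from $P$ to these moments converges to the isomorphism $P\mapsto\big(\int_0^1(1-r)^jP(r)\,\mathrm dr\big)_j$. Since $\nu\geq h/\tau\to\infty$, there is a solution with $|P|\leq1$ if $S$ is first fixed large and $\zeta$ is then taken small.

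With this choice $|v|\lesssim1$, so $|\vartheta|+|\dot\vartheta|\leq C_M\zeta^{\sigma/2}$ on $[t_0,t_2]$. The derivatives of $\vartheta$ of orders $1,\dots,k-1$ vanish at $t_2$. We continue with $\vartheta(t)=\vartheta(t_2)\chi(2(t-t_2))$, for which $u_1=Z-\zeta+\vartheta+\vartheta^{(k)}$. Thus $\dot z^2+u_1^2\leq C_M\zeta^\sigma$ on $[t_0,t_0+1]$, and the claim follows.

\emph{Step 3: slow modulation.}
As $k$ and $s$ are even, time reversal preserves \eqref{ex}, $\cK_M(\zeta)$ and $(Z,Y)$. We use Step 2 during the first unit of time, and its reversal during the last. On the remaining interval $[a,b]$ we use the flat output $(\theta^2Z,\theta Y)$, where $\theta=1$ if $b-a\leq2\Lambda$, and otherwise
$$\theta(t)=\chi\big((t-a)/\Lambda\big)+\chi\big((b-t)/\Lambda\big).$$
Leibniz's rule gives
$$(\theta^2Z)^{(k)}=\theta^2Z^{(k)}+O(\zeta/\Lambda),\qquad
\big((\theta Y)^{(k)}\big)^2=\theta^2(Y^{(k)})^2+O(\zeta/\Lambda).$$
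So $u_1$, $\dot z$ and $y$ are $O(\zeta^{\sigma/2})$, while $u_2=O(\zeta^{1/2}/\tau)$. The running cost on $[a,b]$ is $O(\zeta^\sigma)$ and vanishes outside a set of measure at most $2\Lambda$. The total cost is at most $2C_M\zeta^\sigma+O(\Lambda\zeta^\sigma)$. It remains to take $\zeta$ so small that $C_M\leq\Lambda$.
\end{proof}

\subsection{Intervals of small cost}
We use the Gagliardo-Nirenberg inequality \cite{Nirenberg} in the following form. On an interval of length between $1$ and $2$, for $0\leq j\leq k$,
\begin{equation}\label{GN}
\|y^{(j)}\|_{p_j}\lesssim\|y\|_2^{1-\frac j{k+1}}\|y^{(k+1)}\|_s^{\frac j{k+1}}+\|y\|_2,\qquad
\frac1{p_j}=\frac{k+1-j}{2(k+1)}+\frac j{s(k+1)} .
\end{equation}
Here $p_k=2\sigma$ and $\zeta^{\sigma/p_j}=\zeta^{1/2}\tau^{k-j}$.

\begin{lemma}\label{lem:local}
Consider a trajectory of \eqref{ex} on an interval $I$ of length between $1$ and $2$, with $\varepsilon=J(I)\leq1$.
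\begin{enumerate}[label={\rm(\roman*)}]
\item One has $\sup_I|z|^\sigma\lesssim\varepsilon$.
\item If $z$ takes the value $\zeta\in(0,1)$ on $I$ and $\varepsilon\leq M\zeta^\sigma$, then $x(t)\in\cK_{M'}(\zeta)$ for some $t\in I$, where $M'$ depends only on $M,k,s$.
\item If the trajectory is optimal for its endpoints, then $|x|+|u|\lesssim\varepsilon^{1/(2s-2)}$ almost everywhere on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{GN}, $\|y^{(j)}\|_{p_j}\lesssim\varepsilon^{1/p_j}$. In particular, $\|(y^{(k)})^2\|_2\lesssim\varepsilon^{1/\sigma}$. Integrate $z=u_1+(y^{(k)})^2-z^{(k)}$ against a fixed bump function of integral $1$, moving $k-1$ derivatives onto the bump in the last term. The resulting average of $z$ is $O(\varepsilon^{1/\sigma})$. The oscillation of $z$ on $I$ is $O(\varepsilon^{1/2})$, which proves (i). The equation then gives $\|z^{(k)}\|_2\lesssim\varepsilon^{1/\sigma}$.

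Under the assumptions of (ii), $|z-\zeta|\leq C_M\zeta^{\sigma/2}$ on $I$, and $\|y^{(j)}\|_1\leq C_M\zeta^{1/2}\tau^{k-j}$. By the usual $L^2$ interpolation inequality and \eqref{scales},
$$\|z^{(j)}\|_2\lesssim h^{1-j}\|\dot z\|_2+h^{k-j}\|z^{(k)}\|_2\leq C_M\zeta h^{k-j}\qquad(1\leq j<k).$$
Divide each of these derivatives by its bound and add the absolute values. At some time the sum is at most its mean, which proves (ii).

For (iii), the estimates above and Sobolev's embedding give $|x|\lesssim\varepsilon^{1/s}$. The Euler-Lagrange equations, in the sense of distributions, are
\begin{equation}\label{EL}
u_1^{(k)}=D\dot z-u_1,\qquad s\,(u_2^{s-1})^{(k+1)}=2y-4\big(u_1y^{(k)}\big)^{(k)} .
\end{equation}
If $\phi^{(l)}=\sum_{j<l}g_j^{(j)}$ on $I$, then $\phi$ is a polynomial of degree less than $l$ plus iterated primitives of the $g_j$. Hence $\|\phi\|_\infty\lesssim\|\phi\|_1+\sum_j\|g_j\|_1$. Applied to \eqref{EL}, this gives $\|u_1\|_\infty+\|u_2\|_\infty^{s-1}\lesssim\varepsilon^{1/2}$.
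\end{proof}

\subsection{The algebraic rate}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
A minimizing sequence is bounded in $H^k\times W^{k+1,s}$. Along a weakly convergent subsequence, $y^{(k)}$ converges uniformly, so the limit is a minimizer by lower semicontinuity.

Fix any minimizer and put $K'=K+1$. We construct levels $\zeta_i$ and nested intervals $[a_i,b_i]$, of length at least $2$, such that
\begin{equation}\label{induction}
J([a_i,b_i])\leq K'\zeta_i^\beta,\qquad z(a_i),\,z(b_i)\in[3\zeta_i/4,\,5\zeta_i/4].
\end{equation}
Start with $\zeta_0=\gamma$ and $[a_0,b_0]=[0,T]$. The states $(\xi_0,0)$ and $(\xi_1,0)$ belong to $\cK_1(\gamma)$, so Lemma~\ref{lem:connect} gives \eqref{induction} for small $\gamma_0$.

Suppose that \eqref{induction} holds for $i$. If $z\geq\zeta_i/8$ on $[a_i,b_i]$, stop. Otherwise, divide $[a_i,b_i]$ into intervals of length between $1$ and $2$, and call such an interval $I$ bad if $J(I)>(8K')^2\zeta_i^\sigma$. The values taken by $z$ on bad intervals form a set of measure at most
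$$\sum_{I\text{ bad}}\sqrt{2J(I)}\leq\frac{\sqrt2\,K'\zeta_i^\beta}{8K'\zeta_i^{\sigma/2}}<\frac{\zeta_i}4 .$$
Choose $\zeta_{i+1}\in[\zeta_i/4,\zeta_i/2]$ outside this set. Let $a_{i+1}$ and $b_{i+1}$ be the first and last times in $[a_i,b_i]$ at which $z=\zeta_{i+1}$. On each of the three intervals into which they divide $[a_i,b_i]$, $z$ varies by at least $\zeta_i/8$. The Cauchy-Schwarz inequality and \eqref{induction} give
\begin{equation}\label{slow}
\min\big(a_{i+1}-a_i,\ b_{i+1}-a_{i+1},\ b_i-b_{i+1}\big)\geq\frac{\Lambda(\zeta_i)}{64K'}\geq6 .
\end{equation}
The times $a_{i+1}$ and $b_{i+1}$ lie in intervals $I_-$ and $I_+$ of the subdivision that are not bad. Thus $J(I_\pm)\leq M\zeta_{i+1}^\sigma$, with $M=4^\sigma(8K')^2$. Lemma~\ref{lem:local}(ii) provides $t_\pm\in I_\pm$ with $x(t_\pm)\in\cK_{M'}(\zeta_{i+1})$, and $t_+-t_-\geq2$ by \eqref{slow}. By optimality and Lemma~\ref{lem:connect},
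$$J([a_{i+1},b_{i+1}])\leq K\zeta_{i+1}^\beta+2M\zeta_{i+1}^\sigma\leq K'\zeta_{i+1}^\beta,$$
because $\sigma>\beta$. This closes the induction. All smallness conditions on $\gamma_0$ are independent of $i$, and the construction stops after finitely many steps by \eqref{slow}.

Let $\Omega_i=[a_i,b_i]\setminus(a_{i+1},b_{i+1})$, and let $\Omega_i=[a_i,b_i]$ for the last index. These sets cover $[0,T]$, and $z\geq\zeta_i/8$ on $\Omega_i$. Summing Lemma~\ref{lem:local}(i) over a subdivision gives $\int_{a_i}^{b_i}|z|^\sigma\lesssim\zeta_i^\beta$. Consequently $|\Omega_i|\lesssim\Lambda(\zeta_i)$, and
$$\sup_{[a_i,b_i]}|z|^\beta\leq z(a_i)^\beta+\beta\int_{a_i}^{b_i}|z|^{\sigma/2}|\dot z|\lesssim\zeta_i^\beta .$$
Hence $z(t)\asymp\zeta_i$ for $t\in\Omega_i$. For such $t$,
$$d(t)\leq\sum_{j\leq i}|\Omega_j|\lesssim\Lambda(\zeta_i),$$
since $\Lambda(\zeta_j)$ grows geometrically. If $i\geq1$, then \eqref{slow} also gives $d(t)\gtrsim\Lambda(\zeta_i)$. In all cases $\Lambda(\gamma)+d(t)\asymp\zeta_i^{-1/\alpha}$, which is \eqref{rate}.

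Finally, apply Lemma~\ref{lem:local}(iii) to the unit intervals contained in $[a_i,b_i]$. On $\Omega_i$ it gives $|x|+|u|\lesssim\zeta_i^{\beta/(2s-2)}\leq\zeta_i^{1/s}$.
\end{proof}

\begin{remark}\label{rem:extremal}
The solution of the linear-quadratic approximation has $y=0$. It is an exact trajectory of \eqref{ex}, satisfies \eqref{EL} and the transversality conditions, and has an exponential turnpike. A hyperbolic analysis of the nonlinear problem thus finds a genuine extremal. But its cost is $\gtrsim\gamma^2$, by the proof of Lemma~\ref{lem:local}(i) with $y=0$, whereas the minimum is $O(\gamma^\beta)$ with $\beta>2$. The approximation misses even the order of magnitude of the optimal cost.
\end{remark}

\section{Flat reduction and the excess drop}\label{sec:flat}
From now on, the data of \eqref{LQ} are arbitrary, subject to (H1) and (H2).

\subsection{The flat parametrization at high frequency}
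We recall the reduction of \cite[Section 3]{FLT}. The Brunovsk\'y form parametrizes the trajectories of \eqref{LQ} as $x=\cX(D)y$, $u=\cU(D)y$. The flat output $y$ is a linear function of $(x,u)$, and $\deg\det\cU=n$. Set
$$\cC=\begin{pmatrix}Q^{1/2}\cX\\ R^{1/2}\cU\end{pmatrix},\qquad \cC^*(D)=\cC(-D)^\top,\qquad \cE=\cC^*\cC .$$
The polynomial $p=\det\cE$ is even and has degree $N$. With $\cP=\cU\operatorname{adj}(\cE)\,\cC^*$, every trajectory satisfies, in the sense of distributions,
\begin{equation}\label{inverse}
p(D)u=\cP(D)\begin{pmatrix}Q^{1/2}x\\ R^{1/2}u\end{pmatrix}.
\end{equation}
Put $m_0=\dim\ker R$ and $r=\deg\cP-N$. For large $\omega>0$, let
$$F(\omega)=\begin{pmatrix}Q^{1/2}(i\omega-A)^{-1}B\\ R^{1/2}\end{pmatrix}.$$
Since $\cC(i\omega)=F(\omega)\,\cU(i\omega)$, we have
$$\det(F^*F)=\frac{p(i\omega)}{|\det\cU(i\omega)|^2},\qquad (F^*F)^{-1}F^*=\frac{\cP(i\omega)}{p(i\omega)} .$$
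The norm of the second matrix is the reciprocal of the least singular value of $F$. Therefore
\begin{equation}\label{volume}
\sqrt{\det(F^*F)}\asymp\omega^{-m_0-\kappa},\qquad \min_{\xi\in\C^m,\ |\xi|=1}|F\xi|\asymp\omega^{-r}.
\end{equation}

\subsection{Directions hidden from the cost}
Let $\cN=\{e\in\ker R\mid QBe=0\}$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}[label={\rm(\roman*)}]
\item One has $\kappa\geq\dim\cN$, and $\kappa=0$ if $\cN=\{0\}$.
\item If $\kappa=1$, then $\ker R$ has a basis $e_1,\dots,e_{m_0}$ such that $QBe_1=0$ and the vectors $Q^{1/2}ABe_1,Q^{1/2}Be_2,\dots,Q^{1/2}Be_{m_0}$ are independent.
\item If $\kappa\geq2$, then either $r\geq3$, or $r=2$ and $\dim\cN\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a basis $e_1,\dots,e_m$ adapted to $\cN\subset\ker R\subset\R^m$. As $\omega\to\infty$,
\begin{align*}
Fe_j&=O(\omega^{-2}) &&\text{if } e_j\in\cN,\\
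i\omega Fe_j&\to(Q^{1/2}Be_j,0) &&\text{if } e_j\in\ker R\setminus\cN,\\
Fe_j&\to(0,R^{1/2}e_j) &&\text{if } e_j\notin\ker R .
\end{align*}
The limits in the last two lines are independent. By \eqref{volume}, the volume spanned by all the $Fe_j$ is comparable to $\omega^{-m_0-\kappa}$. These facts and Hadamard's inequality give (i).

Suppose that $\dim\cN=1$, which by (i) is the case when $\kappa=1$. The volume spanned by $Fe_2,\dots,Fe_m$ is comparable to $\omega^{1-m_0}$. So the distance from $Fe_1$ to their span is comparable to $\omega^{-\kappa-1}$. If $Q^{1/2}ABe_1=Q^{1/2}Be'$ for some $e'\in\operatorname{span}(e_2,\dots,e_{m_0})$, then $F(e_1-e'/(i\omega))=O(\omega^{-3})$, and hence $\kappa\geq2$. This proves (ii).

The same distance is $\gtrsim\omega^{-r}$ by \eqref{volume}, so $r\geq\kappa+1$ when $\dim\cN=1$. Since $r\geq2$ whenever $\cN\neq\{0\}$, (iii) follows.
\end{proof}

\subsection{Nonlinear perturbations}

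\begin{definition}\label{def:pert}
A \emph{perturbation} of \eqref{LQ} consists of a system and a running cost, defined near the origin, of the form
$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad L=q+W .$$
Here $f_0$ and $G$ are $C^2$, with $f_0(0)=0$, $\mathrm df_0(0)=A$ and $G(0)=B$. The function $W$ is continuous and $0\leq W\leq C(|x|+|u|)^4$.

A trajectory is \emph{$\delta$-small} if $|x|\leq\delta$ and $|u|\leq\delta$ almost everywhere. It is \emph{$\delta$-optimal} on $[0,T]$ if, in addition, it minimizes $\int_0^TL$ among the $\delta$-small trajectories with the same endpoints.

The perturbation has a \emph{local exponential turnpike} if, for every small enough $\delta>0$, there are $\eta,C,\mu>0$ such that every $\delta$-optimal trajectory with $T\geq2$ and $|x(0)|+|x(T)|\leq\eta$ satisfies
\begin{equation}\label{turnpike}
|x(t)|\leq C\ee^{-\mu d(t)}\qquad\forall t\in[0,T].
\end{equation}
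\end{definition}

\begin{remark}\label{rem:def}
The bound on $W$ holds for every smooth nonnegative function with vanishing $2$-jet at the origin. A $\delta$-small minimizer under any endpoint conditions is $\delta$-optimal, so (H3) has no counterpart in the definition. If $L$ is convex in $u$, the direct method gives a $\delta$-optimal trajectory between any endpoints joined by a $\delta$-small one.
\end{remark}

We shall use the standard consequence of (H1) and the implicit function theorem \cite{LM}: every small $x_0$ can be steered to $0$, and reached from $0$, in time $1$ with $|x|+|u|\lesssim|x_0|$. We refer to this as \emph{local controllability}.

\section{The cost of reaching the origin}\label{sec:steer}

\subsection{Upper estimates when $\kappa\leq1$}
Fix a perturbation. If $\kappa=1$, take the basis of Lemma~\ref{lem:structure}(ii), and put $b=Be_1$ and $E=\operatorname{span}(e_2,\dots,e_{m_0})$. The vectors $b,Ab,Be_2,\dots,Be_{m_0}$ are independent. We can thus write uniquely
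$$x=wb+vAb+B\xi+z,\qquad u=u_1e_1+u_E+u',$$
where $\xi,u_E\in E$, $u'\perp\ker R$, and $z=\Pi x$ lies in a fixed complement of the span of those vectors. If $\kappa=0$, use the same notation with $E=\ker R$ and with $b,e_1,w,v,u_1$ equal to zero. In both cases set
$$x'=x-wb,\qquad \rho=|x'|+|u'|+w^2 .$$
Since $Qb=0$, we have $|u'|^2\lesssim q\lesssim|x'|^2+|u'|^2$.

\begin{lemma}\label{lem:frequency}
For all $\omega\in\R$ and $(x,u)\in\C^n\times\C^m$,
$$|x'|\lesssim|Q^{1/2}x|+|R^{1/2}u|+\frac{|i\omega x-Ax-Bu|}{1+|\omega|}.$$
\end{lemma}

\begin{proof}
If the right-hand side vanishes, then $\ee^{i\omega t}(x,u)$ is a trajectory whose flat output $\ee^{i\omega t}y_0$ satisfies $\cE(i\omega)y_0=0$. By (H2), $(x,u)=0$. Compactness gives the inequality for bounded $\omega$.

Let $g=i\omega x-Ax-Bu$. Since $Q^{1/2}$ is injective on $\R Ab+BE$, we have $|x'|\lesssim|Q^{1/2}x|+|z|$. Also $i\omega z=\Pi(Ax'+Bu'+g)$. For large $|\omega|$, substitute this and absorb the term $|x'|/|\omega|$.
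\end{proof}

Along a $\delta$-small trajectory, let $g=f(x,u)-Ax-Bu=O(|x|^2+|x||u|)$. For small $\delta$, the components of the equation read
\begin{equation}\label{components}
\begin{aligned}
\dot w&=u_1+O(|x|+|u'|), &\qquad \dot\xi&=u_E+O(|x|+|u'|),\\
\dot v&=a(t)w+O(\rho), & \dot z&=\Pi g+O(\rho),
\end{aligned}
\end{equation}
with $1/2\leq a(t)\leq2$. Let $G_1$ be the derivative of $G$ at $0$ in the direction $b$. Replacing $x$ by $wb$ changes $g$ by $O(\delta|x'|)$, so Taylor's formula gives
$$g=wG_1(u_1e_1+u_E)+O(w^2+\delta\rho).$$
Put $g_1=G_1(w^2e_1/2+w\xi)$. Using the first line of \eqref{components} and $|\dot w|\lesssim\delta$, we obtain
\begin{equation}\label{goh}
g=\dot g_1+g_0,\qquad |g_0|+|g_1|\lesssim w^2+\delta\rho .
\end{equation}

\begin{lemma}\label{lem:coercive}
Let $\delta$ be small enough. Consider a $\delta$-small trajectory and a smooth function $\theta$, compactly supported in its time interval, with $0\leq\theta\leq1$ and $|\dot\theta|\leq2$. Then
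$$\int\theta^2\rho^2\lesssim\int\theta^2q+\int_{\{\dot\theta\neq0\}}\rho^2 .$$
\end{lemma}

\begin{proof}
By \eqref{goh},
$$D(\theta x)-A\theta x-B(\theta u+\dot\theta we_1)=D(\theta g_1)+\theta g_0+\dot\theta(x'-g_1).$$
Since $Re_1=0$, Lemma~\ref{lem:frequency} and Plancherel's theorem yield
$$\int\theta^2\big(|x'|^2+|u'|^2\big)\lesssim\int\theta^2\big(q+w^4+\delta^2\rho^2\big)+\int_{\{\dot\theta\neq0\}}\rho^2 .$$
Next expand $0=\int D(\theta^2vw^3)$ and use the equation for $\dot v$. As $|w|^3\rho+|v|w^2|\dot w|\lesssim\delta\rho^2$, this gives
$$\int\theta^2w^4\lesssim\delta\int\theta^2\rho^2+\int_{\{\dot\theta\neq0\}}\rho^2 .$$
Combine the two inequalities and absorb the terms containing $\delta$.
\end{proof}

The quantity $\rho^2$ contains $w^4$ and not $w^2$. Local controllability alone therefore does not bound the cost of reaching the origin by $\int\rho^2$. We obtain such a bound by choosing the departure time and steering quickly.

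\begin{lemma}\label{lem:steer}
Let $\delta$ and $\varepsilon>0$ be small enough. Suppose that a $\delta$-small trajectory satisfies $\int_I\rho^2\leq\varepsilon^2$ on a unit interval $I$. Then there is $t_0\in I$ such that $x(t_0)$ can be steered to $0$, and reached from $0$, in time $2$, at cost $O(\varepsilon^2)$ and with $|x|+|u|\lesssim\varepsilon^{4/9}$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $t_0$.} We find a time at which
\begin{equation}\label{goodtime}
|w|\lesssim\varepsilon^{2/3},\qquad |v|\lesssim\varepsilon^{8/9},\qquad |\xi|\lesssim\varepsilon^{5/6},\qquad |z|\lesssim\varepsilon .
\end{equation}
Choose an interval $I_1\subset I$ of length $\varepsilon^{1/3}$ with $\int_{I_1}\rho^2\leq2\varepsilon^{7/3}$. By \eqref{components}, $aw$ has a primitive $\tilde v$ with $|\tilde v-v|\lesssim\varepsilon$ on $I$. Hence $\int_{I_1}\tilde v^2\lesssim\varepsilon^{7/3}$. If $|w|\geq\lambda>0$ on $I_1$, then $\tilde v$ is monotone there and $\int_{I_1}\tilde v^2\gtrsim\lambda^2\varepsilon$. So $|w(t_1)|\lesssim\varepsilon^{2/3}$ for some $t_1\in I_1$.

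Take intervals $t_1\in I_3\subset I_2\subset I_1$ with $|I_2|=\varepsilon^{4/9}$ and $|I_3|=\varepsilon^{2/3}$. Since $|\dot w|\lesssim1$, we have $|w|\lesssim\varepsilon^{4/9}$ on $I_2$ and $|w|\lesssim\varepsilon^{2/3}$ on $I_3$. On $I_2$, the oscillation of $\tilde v$ is then $O(\varepsilon^{8/9})$, and its mean square is $O(\varepsilon^{17/9})$. Thus $|v|\lesssim\varepsilon^{8/9}$ on $I_2$. Now choose $t_0\in I_3$ with $|\xi(t_0)|^2\lesssim\varepsilon^{7/3}/|I_3|=\varepsilon^{5/3}$.

Finally, $z-\Pi g_1$ and its derivative are $O(\rho)$, by \eqref{components} and \eqref{goh}. So $|z-\Pi g_1|\lesssim\varepsilon$ on $I$. As $|g_1(t_0)|\lesssim\varepsilon^{4/3}$, this proves \eqref{goodtime}.

\emph{Step 2: steering.} Translate time so that $t_0=0$, and let $w_0,v_0,\xi_0$ be the values of $w,v,\xi$ at that time. On $[-1,1]$, put
\begin{gather*}
\phi(t)=(v_0+w_0t)\,\chi(t/\varepsilon^{2/9}),\qquad \psi(t)=\chi(t/\varepsilon^{1/3}),\\
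\tilde x=\dot\phi\,b+\phi\,Ab+\psi\,B\xi_0,\qquad \tilde u=\ddot\phi\,e_1+\dot\psi\,\xi_0 .
\end{gather*}
By \eqref{goodtime}, $|\phi^{(j)}|\lesssim\varepsilon^{(8-2j)/9}$ for $j\leq2$. Taking the supports into account, we find
$$|\tilde x|\lesssim\varepsilon^{2/3},\qquad |\tilde u|\lesssim\varepsilon^{4/9},\qquad \int|\tilde u|\lesssim\varepsilon^{2/3},\qquad \int\big(|\tilde x'|^2+|\tilde u|^4\big)\lesssim\varepsilon^2,$$
where $\tilde x'=\tilde x-\dot\phi\,b$. Moreover
$$D\tilde x-A\tilde x-B\tilde u=-\phi A^2b-\psi AB\xi_0,$$
so $D\tilde x-f(\tilde x,\tilde u)$ is $O(\varepsilon)$ in $L^1$. Also $|\tilde x(0)-x(0)|\lesssim\varepsilon$. By Gronwall's lemma, the trajectory through $x(0)$ with control $\tilde u$ stays within $O(\varepsilon)$ of $\tilde x$ on $[-1,1]$. Its cost is $O(\varepsilon^2)$, because $Qb=0$, $R\tilde u=0$ and $W\lesssim|x|^4+|u|^4$. At $t=\pm1$ its state is $O(\varepsilon)$, and local controllability completes both connections.
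\end{proof}

\subsection{A lower bound when $\kappa\geq2$}
Here the dynamics is the linear system \eqref{LQ}. Let $V(x_0)$ be the infimum of $\int_0^\infty(q+|u|^4)$ over the trajectories that start at $x_0$ and vanish for large $t$. The function $V$ is convex, and $V(x)\lesssim|x|^2+|x|^4$ by (H1). It is therefore continuous. Along any trajectory,
\begin{equation}\label{DP}
V(x(t_1))-V(x(t_2))\leq\int_{t_1}^{t_2}\big(q+|u|^4\big)\qquad(t_1<t_2).
\end{equation}

By Lemma~\ref{lem:structure}(iii) there are two cases. If $r\geq3$, let $\xi=\xi(\omega)\in\C^m$ be a unit vector minimizing $|F\xi|$. If $r=2$, let $\xi=(e_1+ie_2)/\sqrt2$, with $e_1,e_2\in\cN$ orthonormal. Consider the periodic trajectory
$$u_\omega(t)=\omega^{-1/10}\Rea\big(\ee^{i\omega t}\xi\big),\qquad
x_\omega(t)=\omega^{-1/10}\Rea\big(\ee^{i\omega t}(i\omega-A)^{-1}B\xi\big).$$
It tends to $0$ uniformly as $\omega\to\infty$. In both cases $|F\xi|\lesssim\omega^{-r}$, so
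\begin{equation}\label{running}
q(x_\omega,u_\omega)\lesssim\omega^{-2r-1/5}.
\end{equation}
Stopping this oscillation costs much more, whatever the phase.

\begin{lemma}\label{lem:lower}
For large $\omega$ and all $t$, one has $V(x_\omega(t))\geq K_\omega:=\omega^{-2r+1/10}$.
\end{lemma}

\begin{proof}
Suppose that this fails for arbitrarily large $\omega$. After multiplying $\xi$ by a complex number of modulus one, we may assume that it fails at $t=0$. Follow $(x_\omega,u_\omega)$ for $t<0$, and a trajectory with $\int_0^\infty(q+|u|^4)<K_\omega$ for $t>0$. The resulting trajectory satisfies
$$\int_{-1}^1q\lesssim K_\omega,\qquad \int_0^1|u|^4\leq K_\omega .$$
Let $\tau=K_\omega^{1/(4r+1)}$, so that $\omega^{-1/2}\leq\tau\leq1$.

For $j\in\{0,1\}$, let $\phi_j$ solve $p(D)\phi_j=t^j$ with zero Cauchy data at $0$. It vanishes to order $N+j$ at $0$. Hence $\phi=\chi(t/\tau)\phi_j$ satisfies $|\phi^{(l)}|\leq C_l\tau^{N+j-l}$ for every $l$. The function $\Psi=p(D)\phi$ is supported in $[-\tau,\tau]$, equals $t^j$ near $0$, and satisfies $|\Psi^{(l)}|\leq C_l\tau^{j-l}$.

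Test \eqref{inverse} against $\phi$. Since $p$ is even and $\deg\cP=N+r$,
$$\Big|\int u\Psi\Big|\lesssim K_\omega^{1/2}\tau^{j-r+1/2}=\tau^{r+1+j}.$$
By H\"older's inequality,
$$\Big|\int_0^\tau u\Psi\Big|\lesssim K_\omega^{1/4}\tau^{j+3/4}=\tau^{r+1+j}.$$
The same bound therefore holds for $\int_{-\tau}^0u_\omega\Psi$. On the other hand, $\omega\tau\geq\omega^{1/2}$, so repeated integration by parts gives
$$\int_{-\tau}^0\ee^{i\omega t}\Psi(t)\,\mathrm dt=\frac{(-1)^j}{(i\omega)^{j+1}}+O(\omega^{-3}).$$
Taking $j=0$ and then $j=1$, we conclude that
$$|\Ima\xi|\lesssim\omega^{11/10}\tau^{r+1}+\omega^{-1},\qquad
|\Rea\xi|\lesssim\omega^{21/10}\tau^{r+2}+\omega^{-1}.$$
If $r=2$, then $\tau^3=\omega^{-13/10}$, and the first bound contradicts $|\Ima\xi|=1/\sqrt2$. If $r\geq3$, then $\tau\leq\omega^{-9/20}$. Both bounds then tend to $0$, which contradicts $|\xi|=1$.
\end{proof}

\section{The order-drop threshold theorem}\label{sec:main}

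\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. Every perturbation of \eqref{LQ} has a local exponential turnpike, in the sense of Definition~\ref{def:pert}, if and only if $\kappa\leq1$. More precisely:
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\kappa\leq1$, then \eqref{turnpike} holds together with $\int_t^{T-t}L\leq C\ee^{-\mu t}$ for $0\leq t\leq T/2$. If, in addition, $W$ is $C^2$ and $u\cdot\partial_uL\geq c|u|^s$ near the origin for some $c>0$ and $s\geq2$, then $|u(t)|\leq C\ee^{-\mu d(t)}$ almost everywhere.
\item If $\kappa\geq2$, there is a continuous function $W$, convex in $u$, with $0\leq W\leq|u|^4$, such that the linear system with cost $q+W$ has the following property. For every $\delta>0$ there are $\delta$-optimal trajectories $x_j$ on intervals $[0,T_j]$ with
$$T_j\to\infty,\qquad |x_j(0)|+|x_j(T_j)|\to0,\qquad \min_{[0,T_j]}|x_j|\geq T_j^{-10r}.$$
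\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Fix a small $\delta$, and then a much smaller $\eta$. By local controllability, a $\delta$-optimal trajectory with $|x(0)|+|x(T)|\leq\eta$ has cost $O(\eta^2)$. It also extends to a compactly supported $\delta$-small trajectory on $\R$ of cost $O(\eta^2)$. Apply Lemma~\ref{lem:coercive} to this extension, with $\theta=1$ on its support. Writing
$$\Phi(t)=\int_t^{T-t}\rho^2,$$
we get $\Phi(0)\lesssim\eta^2$.

Let $j\geq0$ be an integer with $T-2j\geq6$, and put $\varepsilon^2=\Phi(j)-\Phi(j+1)$. If this number is zero, use any small $\varepsilon>0$ below and let it tend to zero. Apply Lemma~\ref{lem:steer} on $[j,j+1]$ and on $[T-j-1,T-j]$. We obtain a competitor that leaves the given trajectory in the first interval, rests at the origin, and rejoins it in the second. It is $\delta$-small because $\varepsilon\lesssim\eta$. By optimality,
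\begin{equation}\label{cacc}
\int_{j+1}^{T-j-1}L\lesssim\Phi(j)-\Phi(j+1).
\end{equation}
Now use Lemma~\ref{lem:coercive} with $\theta$ supported in $(j,T-j)$ and equal to $1$ on $[j+1,T-j-1]$. Since $q\leq L$ and $q\lesssim\rho^2$, it gives
$$\Phi(j+1)\leq C_1\big(\Phi(j)-\Phi(j+1)\big),\qquad\text{that is,}\qquad \Phi(j+1)\leq\frac{C_1}{1+C_1}\,\Phi(j).$$
So $\Phi$ decays exponentially on $[0,T/2]$, and \eqref{cacc} gives the estimate on the cost. As $|x|+|\dot x|\lesssim1$, we have $\sup_I|x|^5\lesssim\int_I|x|^4\lesssim\int_I\rho^2$ on every unit interval $I$. This proves \eqref{turnpike}.

Assume now the additional conditions, which imply $L\geq c|u|^s/s$. For $I=[t_0,t_0+1]$, the number $\varepsilon=\|x\|_{L^\infty(I)}+\|u\|_{L^1(I)}$ is exponentially small in $d(t_0)$. It suffices to treat large $d(t_0)$, for which the state constraint is inactive on $I$. The maximum principle \cite{LM} provides $(\lambda,\lambda^0)\neq0$, with $\lambda^0\in\{0,1\}$, such that
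$$\dot\lambda=-(\partial_xf)^\top\lambda-\lambda^0\partial_xL$$
and $u(t)$ minimizes $\lambda\cdot f+\lambda^0L$ on the ball of radius $\delta$. Both $\partial_xf-A$ and $\nabla L$ are $O(\varepsilon)$ in $L^1(I)$, so
$$\lambda(t)=\ee^{-(t-t_0)A^\top}\lambda(t_0)+O\big(\varepsilon(|\lambda(t_0)|+\lambda^0)\big).$$
Outside a set of measure at most $\varepsilon/\delta$ we have $|u|<\delta$, and there $G(x)^\top\lambda=-\lambda^0\partial_uL$. With (H1), this yields
$$|\lambda(t_0)|\lesssim\int_I\big|B^\top\ee^{-(t-t_0)A^\top}\lambda(t_0)\big|\,\mathrm dt\lesssim\frac\varepsilon\delta\big(|\lambda(t_0)|+\lambda^0\big).$$
Hence $\lambda^0=1$ and $|\lambda|\lesssim\varepsilon/\delta$ on $I$. The minimum condition in the radial direction gives
$$c|u|^s\leq u\cdot\partial_uL\leq-\lambda\cdot G(x)u\lesssim(\varepsilon/\delta)|u| .$$
The estimate on $u$ follows, after decreasing $\mu$.
\end{proof}

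\begin{proof}[Proof of {\rm(ii)}]
Choose $\omega_j\geq j^{10}$, large enough for Lemma~\ref{lem:lower}, and write $K_j=K_{\omega_j}$. Let $\Sigma_j$ be the range of $t\mapsto V(x_{\omega_j}(t))$, so that $\min\Sigma_j\geq K_j$. We can arrange that $\max\Sigma_{j+1}<K_j/4$. The compact intervals $\Sigma_j$ and $[K_j/4,K_j/2]$ are then pairwise disjoint and accumulate only at $0$. Take a continuous function $\ell:[0,\infty)\to[0,1]$ equal to $0$ on each $\Sigma_j$ and to $1/j$ on $[K_j/4,K_j/2]$. Define
$$W(x,u)=\ell(V(x))\,|u|^4 .$$

Let $T_j=\omega_j^{1/10}$. For large $j$, the trajectory $(x_{\omega_j},u_{\omega_j})$ is $\delta$-small. Since $W$ vanishes along it, \eqref{running} shows that its cost on $[0,T_j]$ is $O(K_j\omega_j^{-1/5})=O(K_j/j^2)$. By Remark~\ref{rem:def}, there is a $\delta$-optimal trajectory $x_j$ with the same endpoints.

We have $V(x_j(0))\geq K_j$. If $V(x_j)$ reached $K_j/4$, there would be a time interval on which it goes from $K_j/2$ to $K_j/4$ while staying between these values. On that interval $L\geq(q+|u|^4)/j$. By \eqref{DP}, the cost would be at least $K_j/(4j)$, which is impossible for large $j$. Thus $V(x_j)>K_j/4$ throughout. The upper bound on $V$ then gives $|x_j|\gtrsim K_j^{1/2}=T_j^{-10r+1/2}$, as required. At $t=T_j/2$, this is incompatible with \eqref{turnpike}.
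\end{proof}

\begin{corollary}
Under {\rm(H1)} and {\rm(H2)}, every perturbation has a local exponential turnpike if $2n-N\leq4$. The number $4$ cannot be replaced by $6$, even for polynomial flat systems with a polynomial cost that is strictly convex in the control and an approximation that satisfies {\rm(H3)}.
\end{corollary}

\begin{proof}
If $R>0$, then $\kappa=0$. Otherwise $\dim\ker R\geq1$, and $2n-N\leq4$ implies $\kappa\leq1$. For the second assertion, take $k=2$ in Section~\ref{sec:example}, so that $n=5$ and $N=4$. Given $\delta$ and $\eta$, fix $\gamma$ so small that the minimizers of Theorem~\ref{thm:example} are $\delta$-small and satisfy $|x(0)|+|x(T)|\leq\eta$. They are $\delta$-optimal, and \eqref{rate} contradicts \eqref{turnpike} as $T\to\infty$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:structure}(i), $\kappa=0$ exactly when $R+B^\top QB>0$. The value $\kappa=1$ allows one unpenalized control to be integrated twice before it affects the cost. All the hyperbolic cases of the double integrator in \cite[Section 2]{FLT} thus lie on the favorable side. The triple integrator $y^{(3)}=u$ with $q=y^2$ has $\kappa=2$ and does not.
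\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}
Hyperbolicity of the reduced Euler-Lagrange operator excludes costless oscillations at each finite frequency. For the nonlinear perturbations considered here, one must also limit how cheap they become as the frequency grows. The exact requirement is $N\geq2n-2\dim\ker R-2$, and it can be read from the same determinant as hyperbolicity.

We leave three questions open. First, the function $W$ in Theorem~\ref{thm:main}(ii) is only continuous, while our polynomial counterexamples use particular data. We do not know which data with $\kappa\geq2$ admit a smooth counterexample; the triple integrator is the first case to decide. Second, our counterexamples are not jointly convex in the flat variables, and convexity may restore the exponential rate. Third, the proof of Theorem~\ref{thm:main}(i) uses both the sign and the order of $W$. Costs with cubic terms, which arise in particular from a nonzero static Lagrange multiplier, may have a different threshold.

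\end{document}
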